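# Off-Policy Pass@K Policy Optimization: Unbiased Gradients with Exactly Minimax Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Walder and Karkhanis turn $n\ge k$ independent samples from the current policy into an unbiased estimate of the gradient of the pass@$k$, or of its continuous analog, the max@$k$. We remove the requirements that the samples be independent and on-policy. We give a reward transformation, computable in near-linear time, that is exactly unbiased for any sequential sampler with known importance weights.

We then determine the best possible variance. Suppose that the weights are at most $W$ and the rewards lie in $[0,1]$. The covariance of our estimator is at most $k^2W/(4n)$ times the Fisher information, and no unbiased estimator has a smaller constant. This holds for every $n\ge k$ when $W\le2$, and otherwise for $n\ge k+(k+4)(W/2-1)$.

The batch size condition is sharp up to $5(W/2-1)$ samples. A constant fraction below it, every unbiased estimator has worst-case variance exponential in $k$. The threshold, about $kW/2$, is half of what rejection sampling needs to collect $k$ samples. The existing product-of-weights estimator needs $\Omega(k^2\log W)$ samples to come within a constant factor of optimal.

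## 1 Introduction

A model that is allowed $k$ attempts at a problem is judged by its best attempt. Pass@$k$ Policy Optimization (PKPO) [WK25] trains for this objective directly. Its main results (Theorems 2 and 4 there) give unbiased policy gradients from any $n\ge k$ i.i.d. samples of the current policy.

Useful samples often have a different origin. They may come from a stale checkpoint, a higher temperature, or a sampler that steers away from its earlier attempts. The standard correction multiplies each set of $k$ samples by $k$ importance weights, which can inflate the variance exponentially. We show that this cost is avoidable, and we compute exactly the cost that remains.

**Related Literature.** The unbiased pass@$k$ estimator appears in [C+21]. A leave-one-out gradient for $n=k$ was given in [T+25] and extended to $n\ge k$ in [WK25]. Later work adds a centered leave-two-out baseline [T+26] and general order statistics [P+26], both for i.i.d. on-policy samples. Sampling without replacement is treated in [JX26], for a different objective defined by the coupled sampler.

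The closest work is [B+25], which derives the product-of-weights off-policy gradient. That paper regards the exact sum as too expensive and uses a first-order approximation, which is in general biased. In another setting, [C+23] analyze the large variance of product weights and use rejection sampling instead.

Several of our tools are classical. These include estimating a power of a mean by a $U$-statistic (see e.g. [CCS24]), Hoeffding's decomposition [H48], and averaging out rejection coins [CR96]. Our factor of two is akin to the extrapolation limit of Good and Toulmin [GT56] and to the transition at erasure probability $1/2$ in population recovery [PSW17]. Our contribution is the off-policy transformation, its exact finite-sample optimality, and the threshold.

**Overview and Contributions.** The idea is to weight only the successes: we estimate the failure probability by $1-wf$ rather than $w(1-f)$, where $w$ is the weight and $f$ indicates success. Section 2 does this for binary rewards, and Section 3 integrates over reward levels. Section 4 contains the main result, Theorem 5. It also shows that, for bounded scores, the estimator used in the experiments of [WK25] and its off-policy extension are rate-optimal. Section 5 gives exact comparisons.

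**How to Apply this Method.** Scale the rewards to $[0,1]$, compute the importance weights, and use the $s_i$ of (4) as the coefficients of the score vectors. The bound $W$ is not an input. There is one parameter, $b$. The choice $b=1/2$ is minimax when only the Fisher information is controlled. The choice $b=0$ suits bounded scores, and on-policy it equals `sloo_minus_one` of [WK25].

## 2 Binary Rewards

Fix a parameter $\theta$ and write $\pi=\pi_\theta$ for the policy. Let $\psi=\nabla_\theta\log\pi_\theta$ be the score and $F=\mathbb E_\pi[\psi\psi^\top]$ the Fisher information, assumed finite. We assume the usual identity $\nabla_\theta\mathbb E_\pi\varphi=\mathbb E_\pi[\varphi\psi]$ for bounded $\varphi$. In particular $\mathbb E_\pi\psi=0$.

A *sampler* draws $x_1,\dots,x_n$ in turn. The conditional law $\mu_i$ of $x_i$ may depend arbitrarily on the earlier samples, provided $\pi\ll\mu_i$. The weights $w_i=\frac{d\pi}{d\mu_i}(x_i)$ then satisfy
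$$\mathbb E[w_i\varphi(x_i)\mid x_1,\dots,x_{i-1}]=\mathbb E_\pi\varphi \tag{1}$$
for every $\pi$-integrable $\varphi$. The objective still refers to $k$ i.i.d. draws from $\pi$. For a reward $f\in\{0,1\}$ it is $\mathrm{pass@}k=1-q^k$, where $p=\mathbb E_\pi f$ and $q=1-p$.

### 2.1 An Unbiased Off-Policy pass@$k$ Estimator

Let $n\ge k$ and $y_j=1-w_jf(x_j)$. With $I$ ranging over subsets of $\{1,\dots,n\}$, define
$$\rho=1-\binom nk^{-1}\sum_{|I|=k}\ \prod_{j\in I}y_j .$$

**Theorem 1.** *For every sampler, $\mathbb E\rho=\mathrm{pass@}k$.*

*Proof.* By (1), $y_j$ has conditional mean $q$ whatever the earlier samples are. Integrating out the factors from last to first shows that each product has mean $q^k$. ∎

### 2.2 An Unbiased Off-Policy pass@$k$ Gradient Estimator

For a constant $b$, let $z_i=w_i(f(x_i)-b)\psi(x_i)$ and
$$T_b(f)=\binom nk^{-1}\sum_{|I|=k}\ \sum_{i\in I}z_i\prod_{j\in I\setminus i}y_j . \tag{2}$$

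**Theorem 2.** *For every sampler and every $b$, $\ \mathbb E\,T_b(f)=\nabla_\theta\,\mathrm{pass@}k$.*

*Proof.* By (1), $z_i$ has conditional mean $\nabla_\theta p$. The conditional means of $|y_j|$ and $\|z_i\|$ are bounded by constants, so every term is integrable. As before, each term has mean $q^{k-1}\nabla_\theta p$, and each $I$ contributes $k$ terms. ∎

## 3 Continuous Rewards

Let $g$ take values in $[0,1]$, and let $\mathrm{max@}k$ be the expected maximum of $g$ over $k$ i.i.d. draws from $\pi$. Put $f_t=\mathbf 1\{g>t\}$, $p_t=\mathbb E_\pi f_t$ and $g_i=g(x_i)$. Our estimator is
$$\widehat\nabla_b=\int_0^1T_b(f_t)\,dt=\sum_{i=1}^ns_i\,\psi(x_i), \tag{3}$$
where
$$s_i=\frac{w_i}{\binom nk}\int_0^1\big(\mathbf 1\{g_i>t\}-b\big)\sum_{|I|=k,\ i\in I}\ \prod_{j\in I\setminus i}\big(1-w_j\mathbf 1\{g_j>t\}\big)\,dt. \tag{4}$$

**Theorem 3.** *For every sampler and every $b$, $\ \mathbb E\,\widehat\nabla_b=\nabla_\theta\,\mathrm{max@}k$.*

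*Proof.* We have $\mathrm{max@}k=\int_0^1(1-(1-p_t)^k)\,dt$. Under the standard policy gradient regularity, which we assume and which is automatic for differentiable policies on finite action spaces, we may differentiate under the integral. Now apply Theorem 2 and Fubini's theorem. ∎

If $b=0$, $k\ge2$ and all $w_j=1$, the set $I$ contributes $\max_{j\in I}g_j-\max_{j\in I\setminus i}g_j$ to the integral in (4). So (4) contains the estimator $s^{(\mathrm{loo}-1)}$ of [WK25] as a special case.

**Theorem 4.** *All the $s_i$ can be computed in $O(n\log n+n\log^2(2k))$ arithmetic operations and comparisons.*

*Proof.* Sort so that $g_1\le\dots\le g_n$. Set $g_0=0$, $g_{n+1}=1$ and $\Delta_l=g_l-g_{l-1}$. With $e_k$ the elementary symmetric polynomial, let
$$\Phi(a,a')=\sum_{l=1}^{n+1}\Delta_l\,e_k(a_1,\dots,a_{l-1},a'_l,\dots,a'_n).$$
For $t\in[g_{l-1},g_l)$ we have $g_j>t$ exactly when $j\ge l$. Therefore
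$$s_i=\frac{w_i}{\binom nk}\Big((1-b)\frac{\partial\Phi}{\partial a'_i}-b\frac{\partial\Phi}{\partial a_i}\Big)\quad\text{at } a_j=1,\ a'_j=1-w_j .$$
Starting from $C_0=1$ and $H_0=0$, define polynomials in $X$ by
$$C_j=(1+a_jX)C_{j-1},\qquad H_j=(1+a'_jX)(H_{j-1}+\Delta_jC_{j-1}).$$
Then $\Phi$ is the coefficient of $X^k$ in $H_n+\Delta_{n+1}C_n$.

Run directly, this recursion costs $O(nk)$. It is also a product of $n$ matrices of size $2\times2$ with entries of degree at most one. A balanced product tree with FFT multiplication modulo $X^{k+1}$ costs $O(n\log^2(2k))$. Reverse-mode differentiation returns all partial derivatives of an arithmetic circuit at a constant multiple of its cost [BS83]. ∎

## 4 Variance Reduction and Its Limits

Call a sampler *$W$-bounded* if $\pi\le W\mu_i$ for every $i$ and every history. On-policy sampling is the case $W=1$.

### 4.1 The Exact Minimax Variance

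We compare against every estimator that observes the samples and their rewards. It may be randomized, and it may use full knowledge of the policy family and the sampler.

Let $V(n,k,W)$ be the infimum of the constants $C$ with the following property. For every policy family and $W$-bounded sampler, there is an estimator of $\nabla_\theta\,\mathrm{max@}k$ that, for all rewards in $[0,1]$, is unbiased and has covariance $\preceq CF$.

**Theorem 5 (Main result).** *Let $n,k\ge1$ and $W\ge1$.*

*(a) If $n\ge k+(k+4)(W/2-1)_+$, then for every policy, $W$-bounded sampler and reward in $[0,1]$,*
$$\operatorname{Cov}(\widehat\nabla_{1/2})\preceq\frac{k^2W}{4n}F,\qquad\text{and moreover}\qquad V(n,k,W)=\frac{k^2W}{4n}.$$

*(b) If $W>2$ and $n\ge kW/2$, the covariance bound holds with an extra factor $3-4/W$.*

*(c) If $n<k+(k-1)(W/2-1)_+$, then $V(n,k,W)>k^2W/(4n)$. If $n-1\le(1-\delta)(k-1)W/2$ with $0<\delta\le1$, then*
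$$V(n,k,W)\ge\frac{k^2W}{4n}\,e^{\delta^2(k-1)/3}.$$

The upper bounds are proved in Appendices A.1–A.3. The lower bounds follow from the next theorem.

### 4.2 A Lower Bound for All Unbiased Estimators

Define
$$\Lambda=\sup_{\lambda\ge0}\frac{(1+\lambda)^{2(k-1)}}{\big(1+4\lambda(1+\lambda)/W\big)^{n-1}}\ \in[1,\infty].$$

**Theorem 6.** *Let $0<\eta<1$ and $M<\eta(1-\eta)^{2(k-1)}\Lambda\,k^2W/(4n)$. There are a one-parameter policy family on a finite action space, with $|\psi|\le1$ and $F=\eta$, and an i.i.d. $W$-bounded sampler, such that every estimator that is unbiased for all binary rewards has variance at least $M$ for one of them.*

The proof is in Appendix A.4. Letting $\eta\to0$ gives $V\ge\Lambda k^2W/(4n)$, which includes the lower bound in Theorem 5(a). Part (c) follows from three observations about the ratio that defines $\Lambda$.

- If $n<k$, the ratio is unbounded.
- Its logarithm has derivative $2(k-1)-4(n-1)/W$ at $\lambda=0$. This is positive when $n<k+(k-1)(W/2-1)$.
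- If $n-1\le(1-\delta)(k-1)W/2$, its logarithm is at least $2(k-1)(\delta\lambda-3\lambda^2/2)$. Take $\lambda=\delta/3$.

### 4.3 Bounded Scores

When the scores are bounded, $b=0$ gives a worst-case variance of order $k$ rather than $k^2$, with the same threshold to leading order.

**Theorem 7.** *Let $n\ge k\ge2$ and $\delta=1-kW/(2n)>0$. For every $W$-bounded sampler,*
$$\operatorname{Cov}(\widehat\nabla_0)\preceq\frac{k^2W}{n}\int_0^1(1+kp_t)^2(1-\delta p_t)^{k-2}\,\mathbb E_\pi[f_t\psi\psi^\top]\,dt .$$
*If $\|\psi\|\le G$, then $\operatorname{tr}\operatorname{Cov}(\widehat\nabla_0)=O\big(G^2kW/(n\delta^3)\big)$, with an absolute constant.*

The proof is in Appendix A.5. Theorem 6 with $\eta=1/(2k)$, after rescaling $\theta$, gives the worst-case lower bound $\Lambda G^2kW/(8en)$ for this class. So the rate is optimal when $\delta$ is bounded away from zero, and the exponential lower bound persists for bounded scores. On-policy we have $\delta\ge1/2$, so $s^{(\mathrm{loo}-1)}$ of [WK25] is rate-optimal for every $n\ge k\ge2$.

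## 5 Examples

### 5.1 Product Weights

The exact estimator of [B+25], with any constant baseline $b$, is
$$\binom nk^{-1}\sum_{|I|=k}\Big(\prod_{j\in I}w_j\Big)\Big(\max_{j\in I}g_j-b\Big)\sum_{i\in I}\psi(x_i).$$
Let $k\ge2$. Let the sampler draw from $\pi$ with probability $1/W$, and otherwise return an action outside the support of $\pi$. Take a constant reward $g\in\{0,1\}$ with $|g-b|\ge1/2$.

Given the weights, the scores that enter the sum are independent and centered. The covariance is therefore $(g-b)^2(k^2W/n)\,\mathbb E[W^N]\,F$, where $N$ is the overlap of two independent uniform $(k-1)$-subsets of $n-1$ items. By Jensen's inequality this is at least
$$W^{(k-1)^2/(n-1)}\cdot\frac{k^2W}{4n}F .$$
For $W=2$ and $n=k$, this is $2^{k-1}$ times our worst case.

### 5.2 Rejection Sampling and Mixtures

Rejection sampling keeps $n/W$ samples on average. At our threshold this is about $k/2$, half of what PKPO requires.

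Any equal mixture $\mu_i=(\pi+\nu_i)/2$ is $2$-bounded, as in defensive importance sampling [H95]. Here $\nu_i$ can be any exploration rule with a computable density, including one that conditions on earlier attempts. Theorem 5(a) applies to such mixtures already at $n=k$.

For $W=1$, the constant $k^2/(4n)$ is also attained by the unbaselined estimator of [WK25] applied to $g-1/2$. Its kernel has second moment at most $kF/4$, and averaging over subsets multiplies the variance by at most $k/n$. In that case the new part of Theorem 5 is optimality.

## 6 Conclusions and Outlook

Unbiased max@$k$ gradients need neither independent nor on-policy samples. Once the batch size reaches about $k\max(1,W/2)$, a weight bound of $W$ multiplies the minimax variance by exactly $W$.

The guarantees assume bounded rewards, exact weights, and a parameter $\theta$ that does not depend on the batch. They are worst-case statements and do not imply dominance on every task. For $W>2$ we have not located the threshold inside the window of width $5(W/2-1)$ left by Theorem 5. We report no training experiments.

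## A Additional Statements and Proofs

Throughout, $K=k-1$.

### A.1 Reduction to Thinned Samples and a Variance Formula

In the *thinned model* the samples are independent. With probability $1/W$ a sample has law $\pi$ and weight $W$. Otherwise it has weight $0$.

**Lemma 1.** *For every $W$-bounded sampler, $\operatorname{Cov}(\widehat\nabla_b)\preceq\int_0^1\operatorname{Cov}_{\rm thinned}(T_b(f_t))\,dt$.*

*Proof.* By Jensen's inequality in $t$, it suffices to treat one binary reward. Keep each $x_i$ with probability $w_i/W$, using fresh coins hidden from the sampler. Replace $w_i$ by $W$ if $x_i$ is kept and by $0$ otherwise.

Given all earlier samples and coins, (1) shows that $x_i$ is kept and lies in a set $S$ with probability $\pi(S)/W$. A discarded sample has $(y_i,z_i)=(1,0)$. Hence the new pairs $(y_i,z_i)$ follow the thinned model.

Given all the samples, the new weights are independent with means $w_i$. Since (2) is affine in each weight separately, the original estimator is the conditional expectation of the new one. Conditional expectation cannot increase covariance. ∎

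For the upper bounds we may therefore work in the thinned model with a binary $f$. By projecting on a fixed direction, we take $\psi$ to be scalar. We may also assume $0<p<1$. The endpoints follow by flipping each reward independently with probability $\varepsilon$ and letting $\varepsilon\to0$, since all quantities below are continuous in the limit.

Write $T=T_b(f)$, and note that
$$\mathbb Ey=q,\qquad v:=\operatorname{Var}y=p(W-p),\qquad\gamma:=\mathbb Ez=\mathbb E_\pi[f\psi].$$
Decompose $z=\gamma+\alpha(y-q)+\zeta$, where $\zeta$ is centered and uncorrelated with $y$. For $0\le i\le K$ put
$$Q_i=\frac{\binom Ki^2}{\binom{n-1}i}\,v^iq^{2(K-i)}=\binom Kiv^iq^{2(K-i)}\prod_{r=K-i+1}^{K}\frac r{n-k+r}. \tag{5}$$
The last expression makes sense for real $n\ge k$ and is nonincreasing in $n$.

**Lemma 2.**
$$\operatorname{Var}T=\frac{k^2}n\sum_{i=0}^KQ_i\left\{\mathbb E\zeta^2+\frac v{i+1}\Big(\frac{(K-i)\gamma}q+(i+1)\alpha\Big)^2\right\}. \tag{6}$$

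*Proof.* Let $U(y)=e_k(y)/\binom nk$, so that $T=\frac d{d\varepsilon}U(y+\varepsilon z)|_{\varepsilon=0}$. For any number $a$,
$$U(y)=\sum_{m=0}^k\frac{\binom km}{\binom nm}a^{k-m}e_m(y_1-a,\dots,y_n-a).$$
Apply this to $y+\varepsilon z$ with $a=q+\varepsilon\gamma$, and differentiate. With $\bar y_j=y_j-q$,
$$T-\mathbb ET=\sum_{m=1}^k\frac{\binom km}{\binom nm}q^{k-m}\sum_{|J|=m}\Big[\Big(\frac{(k-m)\gamma}q+m\alpha\Big)\prod_{j\in J}\bar y_j+\sum_{l\in J}\zeta_l\prod_{j\in J\setminus l}\bar y_j\Big].$$
The samples are independent and $\mathbb E\bar y=\mathbb E\zeta=\mathbb E[\bar y\zeta]=0$, so the displayed products are pairwise orthogonal. Sum their second moments, put $m=i+1$, and use
$$\frac{\binom km^2}{\binom nm}=\frac{k^2}{nm}\cdot\frac{\binom Ki^2}{\binom{n-1}i}.\qquad∎$$

### A.2 Domination by a Binomial Distribution

For $W>2$ define
$$\omega=1-\frac2W,\qquad u=\omega p,\qquad h=q+u,\qquad\tau=\frac{p(1+h)}{1+u},\qquad\beta=\frac{qh}{1+u}.$$
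Then $v=\frac W2p(1+h)$ and $\tau+\beta=1$. Also $u\le\omega\le h\le1$ and $p\le\tau\le2p$. Let $B_i=\binom Ki\tau^i\beta^{K-i}$.

**Lemma 3.** *Let $W>2$ and let $n$ be real.*

*(i) If $n\ge kW/2$, then $Q_i\le B_i$ for all $i$.*

*(ii) If $n\ge k+(k+4)(W/2-1)$, then $Q_i\le B_i/(1+2u)$ for all $i\ge1$.*

*Proof.* The case $K=0$ is trivial, so let $K\ge1$. Both hypotheses read $n-k\ge(k+c)(W/2-1)$, with $c=0$ and $c=4$ respectively. Thus
$$\frac{n-k+r}{(W/2)\,r}\ge1+\omega\,\frac{k+c-r}r,$$
and (5) gives
$$(1+u)^K\frac{B_i}{Q_i}\ge\Big(1+\omega\frac pq\Big)^{K-i}\prod_{r=K-i+1}^K\Big(1+\omega\frac{k+c-r}r\Big).$$
The right side is a product of $K$ factors $1+\omega a_r$, with $a_r>0$ and
$$\prod_ra_r=p^K\Gamma,\qquad\Gamma=\frac{\binom{i+c}c}{\binom Kip^iq^{K-i}}.$$
Convexity of $s\mapsto\log(1+e^s)$ bounds this product below by $(1+u\Gamma^{1/K})^K$. Using the weighted AM–GM inequality for the second step,
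$$\frac{B_i}{Q_i}\ge\Big(\frac{1+u\Gamma^{1/K}}{1+u}\Big)^K\ge\Gamma^{u/(1+u)}. \tag{7}$$
The denominator of $\Gamma$ is a probability, so $\Gamma\ge1$. This proves (i).

Now let $c=4$ and $i\ge1$. If $K=1$, then $\Gamma\ge5$, and the middle term of (7) is at least $(1+5u)/(1+u)\ge1+2u$.

Suppose $K\ge2$. For $i\ge2$ we have $\Gamma\ge15$. For $i=1$ we have $\Gamma\ge10$, because $Kpq^{K-1}\le(1-1/K)^{K-1}\le1/2$. It remains to check that $9^{u/(1+u)}\ge1+2u$. With $s=2u/(1+u)\in[0,1]$, this says $s\log3\ge\log\frac{2+s}{2-s}$. The right side is convex on $[0,1]$ and the two sides agree at both endpoints. ∎

### A.3 Proof of the Upper Bounds in Theorem 5

Take $b=1/2$ and normalize $\mathbb E_\pi\psi^2=1$. (If this moment vanishes, $T=0$.) Cauchy–Schwarz gives $\gamma^2\le pq$. Direct calculation gives
$$\mathbb Ez^2=W/4,\qquad\mathbb E[zy]=\gamma(1-W/2).$$

**The case $W\le2$.** By (5) and (6), $n\operatorname{Var}T$ is nonincreasing in $n$. So we may take $n=k$, where $T=\sum_iz_i\prod_{j\ne i}y_j$. Let $s=\mathbb Ey^2=1-(2-W)p\in(0,1]$. Since $2-W\le W$,
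$$(\mathbb E[zy])^2\le p(2-W)^2/4\le(1-s)W/4.$$
Therefore
$$\mathbb ET^2=k\,\mathbb Ez^2\,s^K+kK(\mathbb E[zy])^2s^{K-1}\le\frac{kW}4\big(s^K+K(1-s)s^{K-1}\big)\le\frac{kW}4,$$
because the bracket is a sum of two binomial probabilities. This is the claimed bound.

**The case $W>2$.** Here
$$\alpha=-\frac{\gamma h}{p(1+h)},\qquad\mathbb E\zeta^2=\frac W4-\frac{\gamma^2W^2}{4v}.$$
Put $\chi=\gamma^2/(pq)\in[0,1]$. Substituting in (6) gives
$$\frac{4n}{k^2W}\operatorname{Var}T=(1-\chi)\sum_iQ_i+\chi\sum_iQ_iA_i, \tag{8}$$
where
$$A_i=\frac{p+u}{1+h}+\frac{2\big((K-i)p(1+h)-(i+1)qh\big)^2}{(i+1)\,q\,(1+h)}\ \ge0 .$$
In both (a) and (b), Lemma 3(i) gives $\sum_iQ_i\le1$. We bound the second sum in three steps.

*Step 1: the binomial average.* The expression squared in $A_i$ equals $(1+u)(k\tau-i-1)$. With $j=i+1$ we have $B_i/j=\binom kj\tau^j\beta^{k-j}/(k\tau)$. The binomial variance, with its $j=0$ term removed, gives
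$$\sum_iB_i\frac{(k\tau-i-1)^2}{i+1}=\frac{k\tau\beta-k^2\tau^2\beta^k}{k\tau}=\beta-k\tau\beta^k.$$
Using $p+h=1+u$, we obtain
$$\sum_iB_iA_i=\frac{p+u+2h(1+u)}{1+h}-2kph\beta^K=1+2u-2kph\beta^K. \tag{9}$$
Since $1+2u\le3-4/W$, Lemma 3(i) now proves part (b).

*Step 2: isolating one term.* Under the hypothesis of (a), put $D=(1+2u)Q_0/B_0-1$. Lemma 3(ii), (9) and $B_0=\beta^K$ give
$$\sum_iQ_iA_i\le\frac{\sum_iB_iA_i+B_0A_0D}{1+2u}=1+\frac{\beta^K(A_0D-2kph)}{1+2u}.$$
It remains to prove $A_0D\le2kph$. We may assume $D>0$.

Let $\xi=Kp/q$ and $E=(1+h)\xi-2h$. Expanding the square in $A_0$, and using $u\le ph$ and $2h^2\le1+h$,
$$A_0=\frac{p+u+2qh^2}{1+h}+2KpE\le1+2KpE.$$
Since $Q_0\le B_0$, we also have $D\le2u\le2ph$. This settles the cases $K=0$ and $E\le0$. In the remaining case it suffices to show $DE\le h$.

*Step 3: the bound $DE\le h$ when $K\ge1$ and $D,E>0$.* Bernoulli's inequality gives
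$$\frac{B_0}{Q_0}=\Big(1+\frac{up}{q(1+u)}\Big)^K\ge1+\frac{u\xi}{1+u},\qquad\text{so}\qquad D\le\frac{u(2+2u-\xi)}{1+u+u\xi}.$$
In particular $\xi<2+2u$. Let $P=\xi/(1+\xi)$. Since $\xi\ge p/q$, we have $P\ge p\ge u/h\ge u$. Hence $uE/h\le P\xi-u(2-\xi)$, and
$$(1+u+u\xi)\frac{DE}h\le(2u+2-\xi)\big(P\xi-u(2-\xi)\big)\le2uP\xi+(2-\xi)(P\xi-2u^2).$$
We check that the right side is at most $1+u+u\xi$.

- If $\xi\le2$, then $P\le2/3$, so the first term is at most $u(1+\xi)$. The second is at most $(2-\xi)\xi\le1$.
- If $2<\xi<2+2u$, then $P\xi\ge2u\ge2u^2$, so the second term is nonpositive. Since $P\xi=\xi-P$ and $P\ge u$, the first equals $u\xi+u(\xi-2P)\le u\xi+2u\le1+u+u\xi$.

Both sums in (8) are therefore at most $1$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 6

*The instance.* For a large integer $m$, take actions $a_j^+,a_j^-,c_j$ for $1\le j\le m$, and one further action $\bot$. Let
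$$\pi_\theta(a_j^\pm)=\frac{\eta(1\pm\theta)}{2m},\qquad\pi_\theta(c_j)=\frac{1-\eta}m,\qquad\pi_\theta(\bot)=0.$$
At $\theta=0$ we have $|\psi|\le1$ and $F=\eta$. The sampler draws from $\pi_0$ with probability $1/W$ and otherwise returns $\bot$.

Index rewards by $\sigma\in\{\pm1\}^m$ and $\phi\in\{0,1\}^m$. In pair $j$ only $a_j^{\sigma_j}$ is correct. Set $f(c_j)=\phi_j$ and $f(\bot)=0$. With $\bar\phi$ the average of the $\phi_j$, the gradient is $\kappa(\phi)\sum_j\sigma_j$, where
$$\kappa(\phi)=\frac{k\eta}{2m}\Big(1-\frac\eta2-(1-\eta)\bar\phi\Big)^K.$$

*Splitting the variance.* Let $Z$ be an unbiased estimator. Averaging out its internal randomness cannot increase its variance, so assume it has none. For uniform $\sigma$, define $Z_j=\mathbb E_\sigma[\sigma_jZ]$, a function of the samples $x$ and of $\phi$. It has three properties:

1. $\mathbb E_xZ_j=\kappa(\phi)$, by unbiasedness.
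2. $Z_j=0$ unless pair $j$ is sampled.
3. $Z_j$ depends on $\phi$ only through the coordinates in $S=\{l:c_l\text{ is sampled}\}$.

Bessel's inequality for the orthonormal functions $\sigma_j$ gives, for each $\phi$,
$$\mathbb E_\sigma\operatorname{Var}_xZ\ge\sum_j\mathbb E_x(Z_j-\kappa(\phi))^2\ge\sum_j\mathbb E_xZ_j^2-\frac{k^2}{4m}. \tag{10}$$

*Evaluating at a negative success rate.* Fix $\lambda>0$. Draw the $\phi_l$ independently with mean $\lambda/(1+2\lambda)$, and put $L_l=(1+2\lambda)(1-2\phi_l)$. Multiplying by $L_l$ changes the probabilities of $\phi_l=1$ and $\phi_l=0$ into the signed weights $-\lambda$ and $1+\lambda$. In particular $\mathbb EL_l=1$. Properties 3 and 1 give
$$\mathbb E\Big[Z_j\prod_{l\in S}L_l\Big]=\mathbb E\Big[\kappa(\phi)\prod_{l=1}^mL_l\Big]=\frac{k\eta}{2m}P_m(-\lambda).$$
Here $P_m$ is the polynomial whose value at $r\in[0,1]$ is the mean of $(1-\eta/2-(1-\eta)\bar\phi)^K$ for i.i.d. Bernoulli($r$) coordinates.

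The degree of $P_m$ is at most $K$. By the law of large numbers, $P_m(r)\to(1-\eta/2-(1-\eta)r)^K$ on $[0,1]$, and so at every real $r$. Thus
$$\lim_{m\to\infty}P_m(-\lambda)\ge(1-\eta)^K(1+\lambda)^K.$$

A union bound over the position at which pair $j$ is drawn gives
$$\mathbb E\big[\mathbf 1\{\text{pair }j\text{ sampled}\}(1+2\lambda)^{2|S|}\big]\le\frac{n\eta}{mW}\Big(1+\frac{4\lambda(1+\lambda)}W\Big)^{n-1}.$$
By property 2 and Cauchy–Schwarz,
$$\sum_j\mathbb EZ_j^2\ge\eta\,\frac{k^2W}{4n}\cdot\frac{P_m(-\lambda)^2}{(1+4\lambda(1+\lambda)/W)^{n-1}}.$$
Average (10) over $\phi$. Choose $\lambda$ so that the ratio defining $\Lambda$ is close enough to its supremum, and then take $m$ large. The average variance exceeds $M$, and so does the variance for some $(\sigma,\phi)$. ∎

### A.5 Proof of Theorem 7

We first claim that, for some $\tau\in[p,2p]\cap[0,1]$,
$$Q_i\le\binom Ki\tau^i(1-\tau)^{K-i}(1-\delta)^i. \tag{11}$$
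For $W>2$, apply Lemma 3(i) at $n_0=kW/2$. Passing from $n_0$ to $n$ multiplies each of the $i$ factors in (5) by at most $n_0/n=1-\delta$. For $W\le2$, take $\tau=1-q^2$. Then $v\le W\tau/2$, and each factor in (5) is at most $k/n$.

Now take $b=0$ and put $M=\mathbb E_\pi[f\psi^2]$. Cauchy–Schwarz gives $\gamma^2/p\le M$. Direct calculation gives $\alpha=-\gamma/p$ and $\mathbb E\zeta^2=W(M-\gamma^2/p)$. Since $v\le Wp$, the braces in (6) are at most
$$WM\Big(i+1+\frac{(K-i)^2p^2}{q^2}\Big).$$
Summing (11) against $i+1$ gives
$$\sum_i(i+1)Q_i\le(1+2Kp)(1-\delta p)^{K-1}.$$
For $i<K$ we have $(K-i)^2Q_i/q^2=K^2Q'_i$, where $Q'_i$ is (5) with $k-1$ in place of $k$. Lowering $k$ increases $\delta$, so (11) gives $\sum_iQ'_i\le(1-\delta p)^{K-1}$. Therefore
$$\operatorname{Var}T\le\frac{k^2W}n(1+Kp)^2(1-\delta p)^{K-1}M,$$
and Lemma 1 gives the first claim.

For the second, $\mathbb E_\pi[f_t\|\psi\|^2]\le G^2p_t$. So it suffices to show that $kp(1+kp)^2(1-\delta p)^{k-2}=O(\delta^{-3})$. For $k=2$ this quantity is at most $18$. For $k\ge3$ it is at most $\sup_{s\ge0}s(1+s)^2e^{-\delta s/3}=O(\delta^{-3})$. ∎
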